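# Nondeterminism and optimal reconstruction of a locally stationary Gaussian process under Gladyshev's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a centered Gaussian process on $[0,1]$ whose mean square derivative of order $r_0$ is locally stationary with index $\beta_0\in\,]0,1[$ and satisfies Gladyshev's bound on the mixed derivative of its covariance. Lower bounds for the reconstruction of $X$ are known under an additional condition of two-sided nondeterminism. We determine when this condition, and these bounds, are automatic. If $\beta_0<1/2$, the condition holds locally around every interior point where $X,\dots,X^{(r_0)}$ are linearly independent. For each $\beta_0\ge1/2$, some process of the class is determined by its values on any interval. If $\beta_0<3/4$, we nevertheless obtain an exact equivalent of the Karhunen–Loève eigenvalues, so that the rate $n^{-(r_0+\beta_0)}$ of piecewise Lagrange interpolation is optimal for every process of the class. If $\beta_0=3/4$, this rate may be beaten along a subsequence, but never along the whole sequence. If $\beta_0>3/4$, some processes can be reconstructed from $n$ suitably placed observations at the rate $n^{-(r_0+\beta_0)/(4-4\beta_0)}$, up to a logarithmic factor, and this exponent is the best possible.

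*MSC:* 60G15; 60G25; 41A25

*Keywords:* Strong local nondeterminism; Local stationarity; Gladyshev's condition; Eigenvalue asymptotics; Piecewise Lagrange interpolation

## 1. Introduction

Let $X=\{X(t),\,t\in[0,1]\}$ be a Gaussian process with covariance $K$. Suppose that it has $r_0$ derivatives in quadratic mean, the last one with Hölder index $\beta_0$, and set $\nu=r_0+\beta_0$. Piecewise Lagrange interpolation of $n$ regularly spaced observations then has an error of order at most $n^{-\nu}$. Blanke and Vial [5] estimate $r_0$ from this error under two further conditions. The first is Gladyshev's bound [12],
$$\big|K^{(r_0+1,r_0+1)}(u,v)\big|\le A\,|u-v|^{2\beta_0-2},\qquad u\ne v. \tag{1.1}$$
The second, taken from Plaskota et al. [21], is two-sided strong nondeterminism:
$$\operatorname{Var}\big(X(t)\mid X(u),\,u\notin\,]a,b[\big)\ge c\Big(\frac{(b-t)(t-a)}{b-a}\Big)^{2\nu},\qquad a<t<b. \tag{1.2}$$

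Condition (1.1) can be read on the covariance, while (1.2) is much harder to check. It is (1.2) that makes $n^{-\nu}$ the optimal rate for the observed process [21], and not only for the worst member of a Hölder class [23]. In the later work [6], the smoothness is estimated with (1.2) replaced by Berman's local stationarity [3]. We ask what is lost in this exchange. *Does a locally stationary process satisfying (1.1) automatically satisfy (1.2)? If not, does its smoothness still give the best rate of reconstruction?* The two questions have different thresholds:

| Index | Local form of (1.2) | Best error from $n$ observations |
|---|---|---|
| $\beta_0<1/2$ | holds at nondegenerate interior points | of order $n^{-\nu}$ |
| $1/2\le\beta_0<3/4$ | may fail everywhere | of order $n^{-\nu}$ |
| $\beta_0=3/4$ | may fail everywhere | may be $o(n^{-\nu})$, but only along a subsequence |
| $\beta_0>3/4$ | may fail everywhere | may be $n^{-\nu/(4-4\beta_0)+o(1)}$, and no smaller |

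Local nondeterminism goes back to Berman [2]. Its strong forms have been obtained in many settings: ([18], concave variogram, one-sided conditioning), ([20], fractional Brownian motion), ([10,17], stationary increments, conditions on the spectral measure), ([24], self-similarity, Lamperti transform), ([1,8], explicit integral representations). On eigenvalues and optimal rates, let us mention ([25], weighted convolution kernels), ([4], weakly polar kernels), ([22], Sacks–Ylvisaker conditions, for which $\beta_0=1/2$) and ([7,9,19], fractional processes). These results rely on a sign condition, a representation of the process, or a prescribed form of the singularity of the kernel. Our positive results use only an equivalent of the variogram and the size bound (1.1). The kernel $K^{(r_0+1,r_0+1)}$ may oscillate at every scale, and no stationarity is required.

The class of processes and the errors of reconstruction are defined in Section 2. Section 3 states the results, first on nondeterminism and then on rates. Section 4 contains the proofs.

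## 2. The general framework

### 2.1. Assumptions

Let $r_0\in\mathbb N_0$, $\beta_0\in\,]0,1[$ and $\nu=r_0+\beta_0$. For a real centered Gaussian process $X$ on $[0,1]$, we write $X\in\mathcal G(r_0,\beta_0)$ when the following conditions hold.

**Assumption 2.1.** (A2.1)

(i) The mean square derivatives $X^{(0)},\dots,X^{(r_0)}$ exist and are continuous in quadratic mean. We set $Z=X^{(r_0)}$ and $V(u,v)=\mathrm E(Z(u)-Z(v))^2$.

(ii) For some continuous function $d>0$ on $[0,1]$,
$$\lim_{h\to0}\ \sup_{0<|u-v|\le h}\Big|\frac{V(u,v)}{|u-v|^{2\beta_0}}-d(u)\Big|=0 .$$

(iii) On $]0,1[^2\setminus\{u=v\}$, the derivatives $K^{(r_0+1,r_0)}$ and $k:=K^{(r_0+1,r_0+1)}$ exist and are continuous, and (1.1) holds.

Compared with [5], condition (1.2) is removed, the Hölder bound is sharpened to local stationarity, and the derivatives in (iii) are taken continuous. Some lower bound on $V$ is clearly needed, since smooth processes satisfy all the upper bounds.

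We say that $X$ is *nondegenerate at* $t$ if $X^{(0)}(t),\dots,X^{(r_0)}(t)$ are linearly independent. A *contrast* is a finite combination $\Lambda g=\sum_i c_i\,g(t_i)$ that vanishes on polynomials of degree at most $r_0$. The $t_i$ are its nodes.

**Example 1** (*Integrated fractional Brownian motion*). Let $B$ be a standard fractional Brownian motion on $\mathbb R$ with index $\beta_0$. Its $r_0$-fold integral $B_{r_0}$ belongs to $\mathcal G(r_0,\beta_0)$, with $d\equiv1$ and $k(u,v)=\beta_0(2\beta_0-1)|u-v|^{2\beta_0-2}$.

**Example 2** (*Matérn process*). Let $Y$ be stationary with covariance $\int e^{\mathrm i\xi(u-v)}F_0(\mathrm d\xi)$, where $F_0$ has density
$$\varphi_0(\xi)=\frac{\gamma}{2\pi}(1+\xi^2)^{-\nu-1/2},\qquad \gamma=\Gamma(2\beta_0+1)\sin(\pi\beta_0).$$
Then $Y\in\mathcal G(r_0,\beta_0)$ with $d\equiv1$; see Lemma 4.2.

### 2.2. The errors of reconstruction

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator $\mathcal K$ of $X$ on $L^2[0,1]$. We set
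$$e_n^2=\inf_{t_1,\dots,t_n}\int_0^1\operatorname{Var}\big(X(t)\mid X(t_1),\dots,X(t_n)\big)\,\mathrm dt,\qquad \tau_n^2=\sum_{j>n}\lambda_j .$$
Thus $e_n$ is the smallest error achievable from $n$ observations when $K$ is known. The quantity $\tau_n$ is the smallest error of an approximation taking values in a fixed space of dimension $n$. Together with the bound for Lagrange interpolation [5, Proposition 3.1], this gives
$$\tau_n\le e_n\le C\,n^{-\nu}. \tag{2.1}$$

## 3. Main results

### 3.1. Nondeterminism

**Theorem 3.1.** *Let $X\in\mathcal G(r_0,\beta_0)$ with $\beta_0<1/2$. Let $t_0\in\,]0,1[$ and $T_\delta=[t_0-\delta,t_0+\delta]$.*

(i) *For every $\varepsilon>0$ there is $\delta>0$ such that every contrast $\Lambda$ with nodes in $T_\delta$ satisfies*
$$(1-\varepsilon)\,d(t_0)\operatorname{Var}(\Lambda B_{r_0})\le\operatorname{Var}(\Lambda X)\le(1+\varepsilon)\,d(t_0)\operatorname{Var}(\Lambda B_{r_0}).$$

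(ii) *If $X$ is nondegenerate at $t_0$, there are $\delta,c>0$ such that, for all $a<t<b$ in $T_\delta$,*
$$\operatorname{Var}\big(X(t)\mid X(u),\,u\in T_\delta\setminus\,]a,b[\big)\ge c\,\min(t-a,b-t)^{2\nu}.$$
*In particular, the restriction of $X$ to $T_\delta$ satisfies (1.2).*

(iii) *The nondegenerate points form a dense open subset of $]0,1[$. If $X$ is stationary, every point is nondegenerate.*

**Remark 3.1.** (1) In (i), $\delta$ depends neither on the number of nodes nor on their spacings. Hence A2.1(ii), which concerns pairs of points, extends to all finite configurations at once.

(2) Statement (ii) is local, as usual for local nondeterminism: the conditioning is restricted to $T_\delta$. Nondegeneracy cannot simply be omitted, as $X(t)=\int_{t_0}^tB(u)\,\mathrm du$ shows.

The restriction on $\beta_0$ is sharp.

**Theorem 3.2.** *For every $r_0\in\mathbb N_0$ and $\beta_0\in[1/2,1[$, there is a stationary $X\in\mathcal G(r_0,\beta_0)$, with a smooth spectral density, such that*
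$$\operatorname{Var}\big(X(t)\mid X(u),\,u\in I\big)=0$$
*for every $t\in[0,1]$ and every interval $I\subset[0,1]$ of positive length.*

### 3.2. Optimal rates of reconstruction

By Theorem 3.2, lower bounds on $e_n$ cannot be deduced from (1.2) when $\beta_0\ge1/2$. They remain true below $3/4$.

**Theorem 3.3.** *Let $X\in\mathcal G(r_0,\beta_0)$ with $\beta_0<3/4$. Then*
$$\lambda_n\sim\gamma\,\Big(\frac1{\pi n}\int_0^1d(t)^{\frac1{2\nu+1}}\,\mathrm dt\Big)^{2\nu+1}. \tag{3.1}$$
*Consequently, $\tau_n$ and $e_n$ are of exact order $n^{-\nu}$.*

**Remark 3.2.** A second order version of (1.1) is also considered in [6]. Suppose, in addition to A2.1, that $K^{(r_0,r_0)}$ has continuous partial derivatives up to order $(2,2)$ off the diagonal, and that $|K^{(r_0+2,r_0+2)}(u,v)|\le C|u-v|^{2\beta_0-4}$. The proof then gives (3.1) for every $\beta_0\in\,]0,1[$.

Our last result shows how far interpolation can be outperformed under (1.1) alone.

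**Theorem 3.4.** *Let $r_0\in\mathbb N_0$.*

(i) *Let $\beta_0=3/4$. Every $X\in\mathcal G(r_0,\beta_0)$ satisfies*
$$\limsup_{n\to\infty}n^\nu\tau_n>0\qquad\text{and}\qquad\liminf_{n\to\infty}\,(n\ln n)^\nu\tau_n>0,$$
*and some stationary $X\in\mathcal G(r_0,\beta_0)$ satisfies $\liminf_n n^\nu e_n=0$.*

(ii) *Let $\beta_0>3/4$ and $\nu^*=\nu/(4-4\beta_0)$, so that $\nu^*>\nu$. Every $X\in\mathcal G(r_0,\beta_0)$ satisfies $n^{\nu^*}\tau_n\to\infty$, and some stationary $X\in\mathcal G(r_0,\beta_0)$ satisfies*
$$e_n=\mathcal O\big((n/\ln^4n)^{-\nu^*}\big).$$

**Remark 3.3.** (1) It follows that $e_n$ is of exact order $n^{-\nu}$ for all $X\in\mathcal G(r_0,\beta_0)$ if and only if $\beta_0<3/4$. The value $3/4$ is familiar from limit theorems for quadratic variations [14]. In both problems it comes from the series $\sum_l l^{4\beta_0-4}$.

(2) The sampling times that achieve the fast rates depend on $K$, and no such claim is made for regular designs. In (ii), the logarithmic factor cannot be removed altogether, but we do not determine its best power.

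## 4. Auxiliary results and proofs

We write $\beta$ for $\beta_0$. The positive constants $c,C$ may depend on the process and may change from line to line.

### 4.1. Auxiliary results

For $I=[u,v]$, put $Z(I)=Z(v)-Z(u)$. If $I$ and $J$ have disjoint interiors, then $k$ is integrable on $I\times J$ and
$$\operatorname{Cov}(Z(I),Z(J))=\iint_{I\times J}k . \tag{4.1}$$
This follows from A2.1(iii) for disjoint compact subintervals of $]0,1[$, and by continuity in general.

Let $\omega(h)$ be the supremum of $\big|V(u,v)|u-v|^{-2\beta}-d(t)\big|$ over all $u\ne v$ and $t$ lying in a common interval of length $h$. By A2.1(ii), $\omega(h)\to0$ as $h\to0$. If $I\cup J$ has diameter at most $\ell$ and $I\cup J\cup\{t\}$ has diameter at most $h$, polarization gives
$$\big|\operatorname{Cov}(Z(I),Z(J))-d(t)\operatorname{Cov}(B(I),B(J))\big|\le2\,\omega(h)\,\ell^{2\beta}. \tag{4.2}$$

For $f$ piecewise $C^1$ and zero outside $[0,1]$, we define $\int f\,\mathrm dZ=-\int Z\,\mathrm df$. This is the limit in quadratic mean of the Riemann sums $\int f_n\,\mathrm dZ$, where the step functions $f_n$ freeze $f$ on fine partitions containing its break points. Taylor's formula reads
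$$X(t)=\sum_{j=0}^{r_0}X^{(j)}(t_0)\frac{(t-t_0)^j}{j!}+\int_{t_0}^t\frac{(t-v)^{r_0}}{r_0!}\,\mathrm dZ(v). \tag{4.3}$$

The first lemma is the volume sampling bound of [13], written for kernels.

**Lemma 4.1.** *If $\mathcal K$ has infinite rank, then $e_{2n}^2\le2\tau_n^2$.*

**Proof.** Let $\sigma_p$ be the $p$-th elementary symmetric function of the eigenvalues, and let $D_p=\det(K(t_i,t_j))_{i,j\le p}$. Fredholm's formula gives $\int_{[0,1]^p}D_p=p!\,\sigma_p$. Moreover,
$$D_{p+1}=D_p\operatorname{Var}\big(X(t_{p+1})\mid X(t_1),\dots,X(t_p)\big).$$
Integrating, we get $e_p^2\,\sigma_p\le(p+1)\sigma_{p+1}$. A set of $2n+1$ indices contains at least $n+1$ indices larger than $n$, so $(n+1)\sigma_{2n+1}\le\sigma_{2n}\tau_n^2$. It remains to take $p=2n$. $\square$

For a stationary process with spectral measure $F$, and any subspace $\mathcal V$ of complex $L^2[0,1]$ of dimension at most $n$, we have
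$$\tau_n^2\le\int\operatorname{dist}\big(e^{\mathrm i\xi\,\cdot},\mathcal V\big)^2F(\mathrm d\xi). \tag{4.4}$$
Indeed, the right-hand side is the trace of the compression of $\mathcal K$ to $\mathcal V^\perp$.

We also need two elementary bounds. Let $g$ be smooth and supported in an interval of length at most $CL$, with $|g^{(p)}|\le ML^{-p}$ for $0\le p\le4$. Integration by parts gives
$$\Big|\int g(\xi)e^{\mathrm i\xi u}\,\mathrm d\xi\Big|\le CML\,(1+L|u|)^{-4}. \tag{4.5}$$
Next, if $L_{j+1}\ge2L_j>0$ and $0<\alpha<4$, then
$$\sum_jL_j^\alpha(1+L_j|u|)^{-4}\le C|u|^{-\alpha}, \tag{4.6}$$
and the series converges uniformly away from $0$.

**Lemma 4.2.** (i) *The process $Y$ belongs to $\mathcal G(r_0,\beta)$ with $d\equiv1$, and it satisfies the condition of Remark 3.2.*

(ii) *Let $\beta>1/2$, and let $\Delta_j$ be symmetric finite signed measures carried by disjoint bounded sets. Suppose that $F=F_0+\sum_j\Delta_j$ is positive, that $\int(1+\xi^2)^{r_0}F(\mathrm d\xi)<\infty$, and that the functions*
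$$g_j(u)=\int\xi^{2r_0+2}e^{\mathrm i\xi u}\,\Delta_j(\mathrm d\xi)$$
*satisfy $|g_j(u)|\le b_j\,u^{2\beta-2}$ on $]0,1]$, with $\sum_jb_j<\infty$. Then the stationary process with spectral measure $F$ belongs to $\mathcal G(r_0,\beta)$.*

**Proof.** (i) Here $V(0,h)=2\int(1-\cos h\xi)\,\xi^{2r_0}\varphi_0(\xi)\,\mathrm d\xi$. Since $\int(1-\cos\xi)|\xi|^{-2\beta-1}\mathrm d\xi=\pi/\gamma$, scaling and dominated convergence give $V(0,h)\sim h^{2\beta}$.

For $p=2$ and $p=4$, split $\xi^{2r_0+p}\varphi_0$ by a smooth dyadic partition of unity. Apply (4.5) with $L=2^j$ and $M=C2^{j(p-1-2\beta)}$, and then (4.6). This shows that the covariance function of $Y^{(r_0)}$ is $C^p$ away from $0$, with $p$-th derivative $\mathcal O(|u|^{2\beta-p})$.

(ii) The covariance function of $Z$ is that of $Y^{(r_0)}$ plus a uniformly convergent series, whose terms have second derivatives $-g_j$. This gives A2.1(iii). The contribution of $\Delta_j$ to $V(0,h)$ is $2\int_0^h(h-u)g_j(u)\,\mathrm du$. It is bounded by $Cb_jh^{2\beta}$ because $\beta>1/2$, and it is $\mathcal O(h^2)$ for fixed $j$. The sum of these contributions is therefore $o(h^{2\beta})$. $\square$

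The key to Theorem 3.1 is the next proposition. For $\beta<1/2$, set
$$[f]^2=\iint_{\mathbb R^2}(f(u)-f(v))^2\,|u-v|^{2\beta-2}\,\mathrm du\,\mathrm dv,$$
which is finite for compactly supported step functions. If $f_I$ denotes the mean of $f$ on an interval $I$, then
$$\int_I(f-f_I)^2=\frac1{2|I|}\iint_{I\times I}(f(u)-f(v))^2\,\mathrm du\,\mathrm dv\le|I|^{1-2\beta}[f]^2. \tag{4.7}$$

**Proposition 4.1.** *Under the assumptions of Theorem 3.1, for every $\varepsilon>0$ there is $\delta>0$ such that every step function $f$ supported in $T_\delta$ satisfies*
$$\Big|\operatorname{Var}\int f\,\mathrm dZ-d(t_0)\operatorname{Var}\int f\,\mathrm dB\Big|\le\varepsilon[f]^2 .$$
*Moreover, $\operatorname{Var}\int f\,\mathrm dB=\frac12\beta(1-2\beta)[f]^2$.*

**Proof.** Fix $\eta>0$ with $U=T_{2\eta}\subset\,]0,1[$. Let $0<\delta\le\rho\le\eta/5$, and let $m\ge1$ be an integer. The constants below do not depend on $f,\delta,\rho,m$.

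(a) *An identity.* Put
$$R(I,J)=\operatorname{Cov}(Z(I),Z(J))-d(t_0)\operatorname{Cov}(B(I),B(J)).$$
By (4.1), $R(I,J)=\iint_{I\times J}\kappa$ for intervals with disjoint interiors, where $|\kappa(u,v)|\le C|u-v|^{2\beta-2}$. By A2.1(iii), the function $u\mapsto\operatorname{Cov}(Z(u),Z(U))$ is $C^1$ on $T_\eta$, and the same holds for $B$. Hence $R(I,U)=\int_I\psi$ for $I\subset T_\eta$, with $\psi$ bounded.

Write $f=\sum_if_i\mathbb I_{I_i}$ for a partition $(I_i)$ of $U$, and set $\Phi(u,v)=f(u)-f(v)$. Since $2f_if_j=f_i^2+f_j^2-(f_i-f_j)^2$, the quantity to be bounded is
$$\sum_{i,j}f_if_jR(I_i,I_j)=\int f^2\psi-\frac12\iint_{U\times U}\Phi^2\kappa . \tag{4.8}$$
The same computation applies to $B$ alone with $U=[-L,L]$. As $\operatorname{Cov}(B(I),B([-L,L]))\to0$ when $L\to\infty$, it gives the stated formula for $\operatorname{Var}\int f\,\mathrm dB$.

(b) *Large scales.* Restricting the integral $[f]^2$ to $u\in T_\delta$, $v\notin T_\delta$, we get $\|f\|_2^2\le C\delta^{1-2\beta}[f]^2$. Therefore
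$$\int f^2|\psi|+\iint_{U^2\cap\{|u-v|>\rho\}}\Phi^2|\kappa|\le C\rho^{2\beta-1}\|f\|_2^2\le C(\delta/\rho)^{1-2\beta}[f]^2. \tag{4.9}$$

(c) *Small scales.* We use the Whitney decomposition of the complement of the diagonal. It consists of the squares $S=I\times J$, where $I,J$ are closed dyadic intervals of the same length $\ell_S$, which are disjoint but whose parents meet. These squares tile $\mathbb R^2$ up to a null set. Each $I$ is paired with three intervals $J$, and $\ell_S\le|u-v|\le4\ell_S$ on $S$. Writing $\|\cdot\|_S$ for the norm of $L^2(S)$, we obtain
$$\sum_S\ell_S^{2\beta-2}\|\Phi\|_S^2\le C[f]^2. \tag{4.10}$$

The squares with $\ell_S>\rho$ are accounted for in (4.9). From now on, sums run over the squares with $\ell_S\le\rho$ on which $\Phi\not\equiv0$. All of them lie in $T_{5\rho}\times T_{5\rho}$.

Cut $S$ into $4^m$ equal squares, and let $\bar\Phi$ be obtained by averaging $\Phi$ on each of them. By (4.2), the integral of $\kappa$ over each small square has modulus at most $C\omega(10\rho)\ell_S^{2\beta}$. Since $\|\bar\Phi\|_S\le\|\Phi\|_S$, (4.10) yields
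$$\sum_S\Big|\iint_S\bar\Phi^2\kappa\Big|\le C4^m\omega(10\rho)\sum_S\ell_S^{2\beta-2}\|\bar\Phi\|_S^2\le C4^m\omega(10\rho)[f]^2. \tag{4.11}$$

It remains to compare $\Phi$ and $\bar\Phi$. Let $E_\ell$ denote averaging on the dyadic intervals of length $\ell$. By the equality in (4.7),
$$\|f-E_\ell f\|_2^2\le\frac1{2\ell}\iint_{|u-v|\le\ell}\Phi^2 .$$
Summing over all dyadic $\ell$ gives $\sum_\ell\ell^{2\beta-1}\|f-E_\ell f\|_2^2\le C[f]^2$. Hence
$$\sum_S\ell_S^{2\beta-2}\|\Phi-\bar\Phi\|_S^2\le C\sum_\ell\ell^{2\beta-1}\|f-E_{2^{-m}\ell}f\|_2^2\le C2^{-m(1-2\beta)}[f]^2.$$
By the Cauchy–Schwarz inequality and (4.10),
$$\sum_S\iint_S|\Phi^2-\bar\Phi^2|\,|\kappa|\le C\sum_S\ell_S^{2\beta-2}\|\Phi-\bar\Phi\|_S\|\Phi\|_S\le C2^{-m(1/2-\beta)}[f]^2. \tag{4.12}$$

By (4.9), (4.11) and (4.12), the modulus of (4.8) is at most
$$C\big(2^{-m(1/2-\beta)}+4^m\omega(10\rho)+(\delta/\rho)^{1-2\beta}\big)[f]^2 .$$
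We choose first $m$, then $\rho$, then $\delta$. $\square$

### 4.2. Proof of Theorem 3.1

Let $\Lambda$ be any finite combination of evaluations at points of $T_\delta$. By (4.3),
$$\Lambda X=\sum_{j=0}^{r_0}p_jX^{(j)}(t_0)+\int f\,\mathrm dZ, \tag{4.13}$$
where $p_j=\Lambda\big((\cdot-t_0)^j/j!\big)$ and $f$ is a piecewise polynomial supported in $T_\delta$. The same formula, with the same $p=(p_j)$ and $f$, holds for $B_{r_0}$ and for smooth functions.

(i) For a contrast, $p=0$. Proposition 4.1 gives the required comparison of variances for step functions, and it passes to the limit along Riemann sums.

(ii) By Proposition 4.1, there is $\delta_0>0$ such that
$$c[f]^2\le\operatorname{Var}\int f\,\mathrm dZ\le C[f]^2 \tag{4.14}$$
for step functions supported in $T_{\delta_0}$. By Fatou's lemma, the lower bound extends to piecewise polynomials.

Let $H_\delta$ be the closed span of the increments of $Z$ in $T_\delta$. We claim that $\bigcap_{\delta>0}H_\delta=\{0\}$. An element $W$ of this intersection is a limit of variables $\int f_n\,\mathrm dZ$, where the supports of the step functions $f_n$ shrink to $t_0$. By (4.14), $(f_n)$ is a Cauchy sequence for $[\,\cdot\,]$. It also tends to $0$ almost everywhere, so Fatou's lemma gives $[f_n]\le\liminf_l[f_n-f_l]\to0$. Thus $W=0$.

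The orthogonal projections on $H_\delta$ therefore tend strongly to $0$. We fix $\delta\le\delta_0$ such that this projection has norm at most $1/2$ on the finite-dimensional span of the $X^{(j)}(t_0)$. The two terms of (4.13) then have correlation at most $1/2$ in modulus. Nondegeneracy and (4.14) give
$$\operatorname{Var}(\Lambda X)\ge c\big(|p|^2+[f]^2\big). \tag{4.15}$$

Now let $\Lambda X=X(t)-\sum_ic_iX(t_i)$, with $t_i\in T_\delta\setminus\,]a,b[$. Put $h=\min(t-a,b-t)$ and $I=[t-h,t+h]$. Let $g(u)=g_0((u-t)/h)$, where $g_0$ is a fixed smooth function supported in $]-1,1[$ with $g_0(0)=1$. Then $\Lambda g=1$, and $g^{(r_0+1)}$ has integral zero on $I$. By (4.7),
$$1=\sum_{j=0}^{r_0}p_jg^{(j)}(t_0)+\int_I(f-f_I)\,g^{(r_0+1)}\le C|p|\,h^{-r_0}+Ch^{1/2-\beta}[f]\,h^{-r_0-1/2}.$$
Hence $|p|+[f]\ge ch^\nu$, and (4.15) gives $\operatorname{Var}(\Lambda X)\ge ch^{2\nu}$. The conditional variance is the infimum of these variances.

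(iii) The set is open, by continuity of the Gram determinant. Suppose that it misses an open interval. Let $j\le r_0$ be the least index such that $X^{(0)},\dots,X^{(j)}$ are dependent at every point of some open subinterval. On a smaller interval, $X^{(0)},\dots,X^{(j-1)}$ are independent, so that $X^{(j)}=\sum_{i<j}\alpha_iX^{(i)}$ with continuous deterministic coefficients. This linear differential equation forces $X$ to span a finite-dimensional space on that interval, which contradicts (4.14). Finally, if $X$ is stationary, the Gram determinant is constant. $\square$

### 4.3. Proof of Theorem 3.2

We use Beurling's gap theorem [15, Chapter VII]. Let $]x_j,y_j[$ be disjoint subintervals of $]1,\infty[$ with $\sum_j(y_j-x_j)^2/x_j^2=\infty$. The theorem states that a finite complex measure which vanishes on all these intervals, and whose Fourier transform vanishes on an interval of positive length, is zero. Our task is to create such gaps without losing A2.1.

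Let $\chi$ be smooth and supported in $]0,3[$, with $0\le\chi\le1$ and $\chi=1$ on $[1,2]$. Put $L_j=4^j/\sqrt j$ and
$$\varphi(\xi)=\varphi_0(\xi)\Big(1-\sum_{j\ge1}\chi\Big(\frac{|\xi|-4^j}{L_j}\Big)\Big).$$
The terms of the sum have disjoint supports, so $0\le\varphi\le\varphi_0$. Let $X$ be stationary with spectral density $\varphi$.

The part removed from $V(0,h)$ is at most
$$C\sum_jj^{-1/2}\,4^{-2j\beta}\min\big(1,(4^jh)^2\big)=o(h^{2\beta}),$$
so A2.1(ii) holds. Next, the function $\xi^{2r_0+2}\varphi_0(\xi)\chi((\xi-4^j)/L_j)$ satisfies the conditions of (4.5) with $L=L_j$ and $M=C4^{j(1-2\beta)}$. Since $\beta\ge1/2$ and $L_j\le4^j$, we have $M\le CL_j^{1-2\beta}$. As $L_{j+1}\ge2L_j$, (4.6) with $\alpha=2-2\beta$ and Lemma 4.2(i) give A2.1(iii).

Finally, let $\phi\in L^2(\varphi(\xi)\,\mathrm d\xi)$ be orthogonal to $e^{\mathrm i\xi u}$ for all $u\in I$. The finite measure $\bar\phi\varphi\,\mathrm d\xi$ has a Fourier transform vanishing on $I$. It also vanishes on the intervals $]4^j+L_j,4^j+2L_j[$, for which $(y_j-x_j)/x_j\ge1/(2\sqrt j)$. By Beurling's theorem, $\phi=0$. So the variables $X(u)$, $u\in I$, span the whole Gaussian space of $X$. $\square$

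### 4.4. Proof of Theorem 3.3

Let $\widetilde{\mathcal K}$ be the covariance operator of $\sqrt d\,Y$, with eigenvalues $\widetilde\lambda_n$. Its kernel is $\sqrt{d(u)}\,K_Y(u-v)\sqrt{d(v)}$, where $K_Y$ has Fourier transform $\gamma(1+\xi^2)^{-\nu-1/2}$. Widom's theorem [25] on such kernels states that $\widetilde\lambda_n$ is equivalent to the right-hand side of (3.1).

Let $s_n$ be the singular values of $\mathcal K-\widetilde{\mathcal K}$. It suffices to show that
$$s_n=o(n^{-2\nu-1}). \tag{4.16}$$
Indeed, Weyl's inequalities give $\widetilde\lambda_{n+l}-s_l\le\lambda_n\le\widetilde\lambda_{n-l}+s_l$. One then takes $l=\lfloor\varepsilon n\rfloor$, and lets $n\to\infty$ and $\varepsilon\to0$.

As in the method of Birman and Solomyak [4], we subtract piecewise polynomials. Divide $[0,1]$ into the cells $I_i=[x_i,x_{i+1}]$, with $x_i=i/N$. On $I_i$, let
$$Z_N(v)=Z([x_i,v])-N(v-x_i)Z(I_i)$$
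be the error of linear interpolation of $Z$, and let $X_N$ be the $r_0$-fold integral of $Z_N$ from $x_i$. Define $Y_N$ from $Y$ in the same way.

On each cell, $X-X_N$ is a polynomial of degree at most $r_0+1$. Hence the covariance operators of $X$ and $X_N$ differ by an operator of rank at most $2(r_0+2)N$. The same is true of $\sqrt d\,Y$ and $\sqrt d\,Y_N$. Up to an operator of rank at most $4(r_0+2)N$, the difference $\mathcal K-\widetilde{\mathcal K}$ therefore has the kernel
$$Q_N(t,t')=\operatorname{Cov}(X_N(t),X_N(t'))-\sqrt{d(t)d(t')}\operatorname{Cov}(Y_N(t),Y_N(t')).$$
It follows that
$$s_{(4r_0+9)N}\le N^{-1/2}\|Q_N\|_{L^2([0,1]^2)}. \tag{4.17}$$

Let $t\in I_i$ and $t'\in I_{i'}$. Using the Cauchy–Schwarz inequality if $|i-i'|\le1$, and (4.1) otherwise, we get
$$|Q_N(t,t')|\le CN^{-2\nu}(1+|i-i'|)^{2\beta-2}. \tag{4.18}$$
Now fix $m$ and suppose that $|i-i'|\le m$. By (4.2) and the continuity of $d$, both terms of $Q_N$ are within $o(N^{-2\nu})$ of $d(x_i)$ times the corresponding covariance for $B_{r_0}$, uniformly in $t,t'$. So $Q_N=o(N^{-2\nu})$ on these pairs of cells, and
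$$\limsup_{N\to\infty}N^{4\nu+1}\|Q_N\|^2_{L^2}\le C\sum_{l>m}l^{4\beta-4}.$$
For $\beta<3/4$, the right-hand side tends to $0$ as $m\to\infty$. Then (4.17) gives (4.16), which proves (3.1). The order of $\tau_n$ and $e_n$ follows from (2.1).

For Remark 3.2, note that the error of linear interpolation on a cell has a Peano kernel of $L^1$-norm at most $N^{-2}$. Under the second order condition, the exponent $2\beta-2$ in (4.18) thus improves to $2\beta-4$, and the resulting series converges for all $\beta<1$. $\square$

### 4.5. Proof of Theorem 3.4

(a) *Lower bounds.* Choose a $C^{r_0+1}$ function $\theta$ supported in $[0,1]$ such that the functions
$$\theta_{j,i}=2^{j/2}\theta(2^j\cdot-i),\qquad j\ge0,\quad0\le i<2^j,$$
are orthonormal. A sufficiently regular Daubechies wavelet [11], contracted by a power of two, has this property. Let $M_j$ be the covariance matrix of $(\int\theta_{j,i}\,\mathrm dZ)_{0\le i<2^j}$, and let $\varepsilon_j$ be its Hilbert–Schmidt norm.

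By A2.1(ii), uniformly in $i$,
$$\operatorname{Var}\int\theta_{j,i}\,\mathrm dZ=-\frac12\iint\theta_{j,i}'(u)\,\theta_{j,i}'(v)\,V(u,v)\,\mathrm du\,\mathrm dv=2^{j(1-2\beta)}\Big(d(i2^{-j})\operatorname{Var}\int\theta\,\mathrm dB+o(1)\Big).$$
Hence $\operatorname{tr}M_j\ge c2^{j(2-2\beta)}$ for large $j$.

On the other hand, $\int\theta_{j,i}\,\mathrm dZ=(-1)^{r_0+1}\int\theta_{j,i}^{(r_0+1)}X$. For fixed $j$, the functions $\theta_{j,i}^{(r_0+1)}$ are orthogonal, with a common norm $C2^{j(r_0+1)}$. So $C^{-2}2^{-2j(r_0+1)}M_j$ is a compression of $\mathcal K$, and its eigenvalues are dominated by those of $\mathcal K$. The $n$ largest eigenvalues of $M_j$ sum to at most $\sqrt n\,\varepsilon_j$, whence
$$\tau_n^2\ge c\,2^{-2j(r_0+1)}\big(\operatorname{tr}M_j-\sqrt n\,\varepsilon_j\big).$$
Thus there are $c_1,c_2>0$ such that, for all large $j$,
$$n\,\varepsilon_j^2\le c_12^{j(4-4\beta)}\quad\Longrightarrow\quad\tau_n\ge c_22^{-j\nu}. \tag{4.19}$$

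Since $\beta>1/2$, $k$ is integrable on $[0,1]^2$, and the diagonal terms in the covariance of two Riemann sums have a total tending to $0$. By (4.1), the entries of $M_j$ are therefore the scalar products $\langle k,\theta_{j,i}\otimes\theta_{j,i'}\rangle$. These tensor products, taken over all $j,i,i'$, are orthonormal.

Suppose that $\beta>3/4$. Then $k\in L^2([0,1]^2)$, and Bessel's inequality gives $\varepsilon_j\to0$. Fix $L>0$, and let $j$ be the least integer with $n\le L2^{j(4-4\beta)}$. For large $n$, (4.19) applies and gives $\tau_n\ge c_22^{-\nu}(L/n)^{\nu^*}$. Since $L$ is arbitrary, $n^{\nu^*}\tau_n\to\infty$.

Suppose that $\beta=3/4$. For $J\ge1$, write $k=k_1+k_2$, where $k_1$ is the restriction of $k$ to $\{|u-v|>2^{-J}\}$. Then $\|k_1\|_2^2\le CJ$. By Schur's test, $k_2$ defines an operator of norm at most $C2^{-J/2}$. Its compression to the span of the $\theta_{j,i}$, $0\le i<2^j$, thus has squared Hilbert–Schmidt norm at most $C2^{j-J}$. With Bessel's inequality for $k_1$, we get
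$$\sum_{j\le J}\varepsilon_j^2\le CJ .$$
In particular, $\varepsilon_j$ is bounded along a subsequence. Along it, (4.19) applies with $n=\lfloor c2^j\rfloor$ and gives $\limsup_nn^\nu\tau_n>0$. Also $\varepsilon_j^2\le Cj$ for all $j\ge1$, so that (4.19) applies to every large $n$ with some $2^j\le Cn\ln n$. This gives the second bound in (i).

These bounds show that $\mathcal K$ has infinite rank. By Lemma 4.1, it is enough to construct the two examples with $\tau_n$ in place of $e_n$.

(b) *The example for $\beta>3/4$.* For $j\ge1$, put
$$S_j=[2^j,2^{j+1}[,\qquad G_j=\int_{S_j}\xi^{2r_0+2}\varphi_0(\xi)\,\mathrm d\xi\le C2^{j(2-2\beta)},\qquad q_j=\big\lceil j^42^{j(4-4\beta)}\big\rceil.$$
Draw independent points $\xi_{j,1},\dots,\xi_{j,q_j}$ in $S_j$ with density $\xi^{2r_0+2}\varphi_0/G_j$, and set
$$\Psi_j(u)=\frac1{q_j}\sum_{i=1}^{q_j}\big(\cos(u\xi_{j,i})-\mathrm E\cos(u\xi_{j,i})\big).$$
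This function is $2^{j+2}$-Lipschitz, and Hoeffding's inequality gives $\mathbb P(|\Psi_j(u)|>x)\le2e^{-q_jx^2/2}$. A grid of $[0,1]$ with mesh $2^{-j}/q_j$ has at most $e^{Cj}$ points. By a union bound, we can fix the $\xi_{j,i}$ so that $\sup_{[0,1]}|\Psi_j|\le C\sqrt{j/q_j}$.

Define
$$F=\sum_{j\ge1}\frac{G_j}{q_j}\sum_{i=1}^{q_j}\xi_{j,i}^{-2r_0-2}\big(\delta_{\xi_{j,i}}+\delta_{-\xi_{j,i}}\big),$$
so that $F(S_j)\le C2^{-2j\nu}$. Let $\Delta_0$ be the restriction of $F-F_0$ to $]-2,2[$, and $\Delta_j$ its restriction to $\{|\xi|\in S_j\}$. Then $g_0$ is bounded, and for $j\ge1$,
$$|g_j|=2G_j|\Psi_j|\le Cj^{-3/2}\quad\text{on }[0,1].$$
By Lemma 4.2(ii), the stationary process with spectral measure $F$ belongs to $\mathcal G(r_0,\beta)$.

The measure $F$ has at most $CJ^42^{J(4-4\beta)}$ atoms in $\{|\xi|<2^{J+1}\}$, and its remaining mass is at most $C2^{-2J\nu}$. By (4.4), $\tau_n\le C2^{-J\nu}$ whenever $n\ge CJ^42^{J(4-4\beta)}$. The largest admissible $J$ gives $\tau_n\le C(n/\ln^4n)^{-\nu^*}$.

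(c) *The example for $\beta=3/4$.* By the theorem of Ivašev-Musatov (see [16]), there is a probability measure on the circle whose support has Lebesgue measure zero and whose Fourier coefficients are $o(|l|^{-1/2})$. Averaging its rotations by the multiples of $2\pi/L$ keeps only the coefficients whose index is divisible by $L$. Hence, for any $\eta_j>0$, there is a positive $2\pi$-periodic measure $m_j$ on $\mathbb R$, with support of measure zero, whose Fourier series is
$$1+\sum_{l\ne0}c_{j,l}e^{\mathrm ilx},\qquad|c_{j,l}|\le\eta_j|l|^{-1/2}.$$

For $j\ge2$, let $\chi_j$ be smooth and supported in $]1/2,2j[$, with $0\le\chi_j\le1$ and $\chi_j=1$ on $[1,j]$. Let $N_j$ be positive integers with $N_{j+1}\ge4jN_j$. Define $\Delta_j$ on $]0,\infty[$ by
$$\int\phi\,\mathrm d\Delta_j=N_j\int(\phi\varphi_0)(N_jx)\,\chi_j(x)\,\big(m_j(\mathrm dx)-\mathrm dx\big),$$
and extend it by symmetry. The $\Delta_j$ have disjoint supports, and $F=F_0+\sum_j\Delta_j$ is positive. For $y\ge N_j/2$,
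$$N_j\int_{[y/N_j,\infty[}\varphi_0(N_jx)\,m_j(\mathrm dx)\le2\pi N_j\sum_{i\ge0}\varphi_0(y+2\pi iN_j)\le Cy^{-2\nu}.$$
Since the $N_j$ grow at least geometrically, it follows that $F([y,\infty[)\le Cy^{-2\nu}$ for all $y\ge1$.

The function $x\mapsto\chi_j(x)(N_jx)^{2r_0+2}\varphi_0(N_jx)$ and its first four derivatives are bounded by $C_jN_j^{-1/2}$, where $C_j$ depends on $\chi_j$ but not on $N_j$. Expanding $m_j$ in its Fourier series and using (4.5), we find
$$|g_j(u)|\le C_j'\,\eta_jN_j^{1/2}\sum_{l\ne0}|l|^{-1/2}(1+|N_ju+l|)^{-4}\le C_j''\,\eta_j\,|u|^{-1/2},$$
with $C_j''$ independent of $\eta_j$ and $N_j$. We take $\eta_j=2^{-j}/C_j''$. By Lemma 4.2(ii), the stationary process with spectral measure $F$ belongs to $\mathcal G(r_0,3/4)$.

It remains to choose $N=N_j$. On $[N,jN]$, the measure $F$ is carried by the dilation by $N$ of the compact null set $[1,j]\cap\operatorname{supp}m_j$. We take $N$ so large that this dilated set is covered by at most $N/(2j)$ intervals $[\xi_0,\xi_0+1]$. Let $\mathcal V$ be spanned by the polynomials of degree less than $3N$ and by the functions $t^pe^{\pm\mathrm i\xi_0t}$, $0\le p<j$. Then $\dim\mathcal V\le4N$.

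By Taylor's formula, the distance from $e^{\mathrm i\xi\,\cdot}$ to $\mathcal V$ is at most $N^{3N}/(3N)!\le(e/3)^{3N}$ when $|\xi|\le N$. It is at most $1/j!$ for $F$-almost every $\xi$ with $N<|\xi|\le jN$, and at most $1$ everywhere. Hence (4.4) gives
$$\tau_{4N}^2\le C\Big((e/3)^{6N}+\frac{N^{-2\nu}}{(j!)^2}+(jN)^{-2\nu}\Big).$$
Therefore $N_j^\nu\,\tau_{4N_j}\to0$, which completes the proof. $\square$
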